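\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\title{Column Elimination: A Short Proof of Identifiability\\
for Stage-Varying Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Elpac} model of Ding et al.\ describes biomarker covariance through fixed triangular loadings, stage-varying activations, and fixed diagonal noise. Its main theorem says that the covariance determines all three. The original proof isolates the noise by the Anderson--Rubin theorem and then separates the factors by a generalized eigenproblem. We replace both steps by one induction over the columns of the covariance matrix, with no appeal to any result of factor analysis. An off-diagonal entry gives the next activation, and a difference between two stages gives its loadings. The argument needs neither distinct activation ratios nor $2K+1$ biomarkers for $K$ factors, and it weakens row deletion to the requirement that each factor load on two biomarkers. We also examine a boundary case in which the row-deletion condition, as originally printed, is vacuous.
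\end{abstract}

\section{Introduction}
Biomarkers of neurodegeneration co-vary in patterns that change as disease advances. In \textsc{Elpac}, Ding et al.~\cite{Ding2026} represent each pattern by a loading vector, which says \emph{which} biomarkers take part, and an activation curve, which says \emph{when}. These objects can be interpreted only if the covariance determines them. Theorem~1 of~\cite{Ding2026} supplies that guarantee.

Two ambiguities stand in the way. First, variance may move between the factors and the noise. Second, the factors may mix with one another. The usual strategy resolves them in this order, and its harder part is the first, since the whole noise matrix must be found before any factor is known.

Earlier work offers tools for each ambiguity. Classical factor analysis identifies the noise from vanishing minors under the row-deletion condition of Anderson and Rubin~\cite{AR1956}, and then removes rotations by a triangular constraint~\cite{GZ1996,FHL2023}. Sturma et al.~\cite{Sturma2025} localize the minors to identify sparse loadings column by column. Heteroskedastic models remove rotations through changes in the factor variances~\cite{SF2001,CEY2022,Mil2026}; the proof in~\cite{Ding2026}, like that in~\cite{CEY2022}, does this after applying the Anderson--Rubin theorem. Comparing regimes to cancel constant noise is a familiar device in signal processing~\cite{GY2002} and econometrics~\cite{RS2004}. Ni~\cite{Ni} uses it in a related model to recover the loading space, and then finds the noise by projecting onto the orthogonal complement.

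We find the noise last. Our induction is the textbook one for uniqueness of the Cholesky factorization~\cite{GVL2013}, with a comparison of two stages inserted to cancel the noise at each pivot. The treatment of spline centering comes from Step~3 of the proof in~\cite{Ding2026}. What we add is the observation that these elementary steps suffice.

This gives three contributions:
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item We prove the identifiability theorem in two paragraphs, without minors, eigenvectors, or projections.
\item We remove the distinct-ratio hypothesis and lower the required number of biomarkers from $2K+1$ to $K+1$.
\item We show that none of our three hypotheses can be omitted. The examples also show where the wording of~\cite{Ding2026} has to be read in the sense used by its proof.
\end{itemize}

\section{Method}\label{sec:method}

\begin{table}[t]
\centering\footnotesize
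\caption{\textbf{Symbols.} A tilde marks a competing parameter.}
\label{tab:notation}
\begin{tabularx}{\linewidth}{@{}l X l X@{}}
\toprule
Symbol & Meaning & Symbol & Meaning\\
\midrule
$R$; $K$ & numbers of biomarkers, factors & $\bm A$; $\bm a_k$; $a_{rk}$ & loadings; column; entry\\
$s$; $\T$ & stage; stages with known covariance & $\nu_k$; $\bm w_k$ & activation; its coefficients\\
$\bm\psi$; $P$ & spline basis; its size & $\bm D$; $\bm e_k$ & noise; coordinate vector\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Problem formulation}
We work within one subtype, with the symbols of Table~\ref{tab:notation}. Let $\bm\psi=(\psi_1,\ldots,\psi_P)^\top$ be a B-spline basis on $[0,1]$ with $\one^\top\bm\psi(s)=1$. The covariance at stage $s$ is
\begin{equation}
\bm\Sigma(s)=\sum_{k=1}^K\nu_k(s)\,\bm a_k\bm a_k^\top+\bm D,
\qquad
\nu_k(s)=\exp\bigl(\bm w_k^\top\bm\psi(s)\bigr).
\label{eq:model}
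\end{equation}
Call $(\bm A,\bm\nu,\bm D)$ \emph{admissible} if $\bm A=(\bm a_1,\ldots,\bm a_K)\in\R^{R\times K}$ is lower triangular with every $a_{kk}>0$, every $\one^\top\bm w_k=0$, and $\bm D=\diag(d_1,\ldots,d_R)$ has positive diagonal. Let $\T\subseteq[0,1]$ be the nonempty set of stages at which $\bm\Sigma$ is known.

\begin{definition}[Identifiability]\label{def:ident}
An admissible triple is \emph{identified} if no other admissible triple, with the same $K$ and $\bm\psi$, has the same covariance at every $s\in\T$.
\end{definition}

\subsection{Conditional identifiability}

\begin{theorem}[Identifiability by column elimination]\label{thm:main}
An admissible triple $(\bm A,\bm\nu,\bm D)$ is identified if
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item[\textup{(N)}] each $\nu_k$ is non-constant on $[0,1]$;
\item[\textup{(C)}] the vectors $\bm\psi(s)$, $s\in\T$, span $\R^P$;
\item[\textup{(L)}] each column of $\bm A$ has a nonzero entry below the diagonal.
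\end{itemize}
\end{theorem}

\begin{proof}
Let $(\tilde{\bm A},\tilde{\bm\nu},\tilde{\bm D})$ be admissible, with the same covariance on $\T$.

\textbf{Step 1 (centering).} Suppose $\one^\top\bm u=0$ and $\bm u^\top\bm\psi$ equals a constant $c$ on $\T$. Then $(\bm u-c\one)^\top\bm\psi$ vanishes on $\T$, so $\bm u=c\one$ by (C), and hence $\bm u=\bm 0$. With $\bm u=\bm w_k$, this and (N) show that $\nu_k$ is non-constant on $\T$. With $\bm u=\bm w_k-\tilde{\bm w}_k$, it shows that $\nu_k=\tilde\nu_k$ on $[0,1]$ whenever $\nu_k/\tilde\nu_k$ is constant on $\T$.

\textbf{Step 2 (elimination).} Suppose inductively that $\bm a_j=\tilde{\bm a}_j$ and $\nu_j=\tilde\nu_j$ for all $j<k$. Cancel these factors from the two covariances and compare $k$th columns. By triangularity the factors $j>k$ contribute nothing, so
\begin{equation}
\nu_k(s)\,a_{kk}\bm a_k+d_k\bm e_k
=\tilde\nu_k(s)\,\tilde a_{kk}\tilde{\bm a}_k+\tilde d_k\bm e_k,
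\qquad s\in\T.
\label{eq:column}
\end{equation}
By (L), some $r>k$ has $a_{rk}\ne0$. Row $r$ of \eqref{eq:column} has no noise term and says that $\nu_k/\tilde\nu_k$ is constant on $\T$. Thus $\nu_k=\tilde\nu_k$. Now take the difference of \eqref{eq:column} between two stages at which $\nu_k$ differs, to get $a_{kk}\bm a_k=\tilde a_{kk}\tilde{\bm a}_k$. Row $k$ and positivity give $a_{kk}=\tilde a_{kk}$, so $\bm a_k=\tilde{\bm a}_k$. Once all $K$ factors agree, \eqref{eq:model} gives $\bm D=\tilde{\bm D}$.
\end{proof}

\subsection{Deduction of the \textsc{Elpac} theorem}\label{sec:deduction}
Theorem~1 of~\cite{Ding2026} asserts that $(\bm A,\bm\nu,\bm D)$ is identified under the following hypotheses: (N); $R\ge2K+1$; two stages $s_1,s_2\in\T$ with pairwise distinct ratios $\nu_k(s_2)/\nu_k(s_1)$; and three regularity conditions. The first two regularity conditions supply (C) and (L).

\textbf{(i) Spline-design coverage.} The observed stages must give a spline design matrix of rank $P$. This is (C). These stages belong to $\T$ along with $s_1$ and $s_2$: Step~3 of the original proof uses the covariance there, and Section~\ref{sec:examples} shows that the conclusion is false without (C).

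\textbf{(ii) Anderson--Rubin row deletion.} This property is required of $\bm A\diag(\bm\nu(s))^{1/2}$, or equivalently of $\bm A$. It says that two disjoint sets of rows of rank $K$ remain after any one row is deleted~\cite[Theorem~5.1]{AR1956}. In particular, column $k$ stays nonzero when row $k$ is deleted. This is (L).

\textbf{(iii) Trajectory features.} The mean trajectory must have an identifiable feature that only the identity warp of $[0,1]$ preserves. This assumption fixes the stage labels, so that covariances are compared at the same $s$, as in Definition~\ref{def:ident}. It has no further role.

\medskip
Theorem~\ref{thm:main} therefore implies the theorem of~\cite{Ding2026}, and the ratio and dimension hypotheses go unused.

\textbf{The printed form of (ii).} Ding et al.\ name and apply the Anderson--Rubin condition, but spell it out in a weaker form: every $2K+1$ rows have rank $K$. For $R\ge2K+2$ this also gives (L), by choosing rows other than row $k$. For $R=2K+1$ it holds for every admissible $\bm A$, even one that violates (L). With that reading the statement can fail on a finite design (Section~\ref{sec:examples}). It remains true for continuous splines when the covariance is known at all stages (Appendix~\ref{app:ident}).

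\subsection{Recovery}
The proof yields explicit formulas. Write $\bar u=\one^\top\bm u/P$. For $k=1,\ldots,K$, let $\bm v(s)$ be column $k$ of $\bm\Sigma(s)-\sum_{j<k}\nu_j(s)\bm a_j\bm a_j^\top$, which is the left side of \eqref{eq:column}. Choose $r>k$ with $v_r\ne0$ and solve the linear system $\bm u^\top\bm\psi(s)=\log|v_r(s)|$, $s\in\T$. Then
\[
\bm w_k=\bm u-\bar u\one,\qquad
\bm a_k=\frac{\bm b}{\sqrt{b_k}},\qquad\text{where }\
\bm b=\frac{\bm v(s)-\bm v(t)}{\nu_k(s)-\nu_k(t)}
\]
for any $s,t\in\T$ with $\nu_k(s)\ne\nu_k(t)$. The matrix left after $K$ subtractions is $\bm D$.

\section{Examples}\label{sec:examples}
We remove the hypotheses of Theorem~\ref{thm:main} one at a time. Nothing in this section is needed for its proof.

\textbf{Without (C): two stages alone do not suffice.} Suppose $\bm u\ne\bm0$ and $\bm u^\top\bm\psi=0$ on $\T$. Replace the first factor by
\[
\tilde{\bm w}_1=\bm w_1+\bm u-\bar u\one,\qquad \tilde{\bm a}_1=e^{\bar u/2}\bm a_1 .
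\]
Its term in \eqref{eq:model} is multiplied by $\exp(\bm u^\top\bm\psi(s))$, which equals $1$ on $\T$. Since $\one^\top\bm\psi=1$, the vector $\bm u$ is not a multiple of $\one$, so $\tilde\nu_1\ne\nu_1$. The change preserves row deletion and the activation ratios on $\T$, and for small $\bm u$ it preserves (N). Thus (C) is always necessary. In particular, $\T=\{s_1,s_2\}$ never suffices when $P\ge3$.

\textbf{Without (L): a factor can absorb noise.} A column with one nonzero entry is a spurious factor in the terminology of~\cite{FHL2023}, and it can trade variance with the noise here as in the static model. Suppose $\bm a_k=a_{kk}\bm e_k$ and (C) holds with $|\T|=P$. Given $0<\epsilon<d_k$, solve $\bm u^\top\bm\psi(s)=\log(a_{kk}^2\nu_k(s)+\epsilon)$ on $\T$. Then
\[
\tilde{\bm w}_k=\bm u-\bar u\one,\qquad \tilde{\bm a}_k=e^{\bar u/2}\bm e_k,\qquad \tilde d_k=d_k-\epsilon
\]
give the same covariance on $\T$. So, under (N) and (C) with $|\T|=P$, condition (L) is necessary as well as sufficient.

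For a numerical instance take $K=1$, $R=3$, $\bm\psi(s)=(1-s,s)^\top$, and $\T=\{1/4,3/4\}$. The triples
\[
\bigl(2\bm e_1,\ 16^{2s-1},\ \diag(5,1,1)\bigr)
\quad\text{and}\quad
\bigl(\sqrt{10}\,\bm e_1,\ 4^{2s-1},\ \bm I_3\bigr)
\]
both give $\bm\Sigma(1/4)=\diag(6,1,1)$ and $\bm\Sigma(3/4)=\diag(21,1,1)$. Both meet all the covariance hypotheses of~\cite{Ding2026} if (ii) is taken in its printed form, and they may share any mean trajectory.

\textbf{Without (N): two loadings are too few.} Take $K=1$, $R=2$, and $\nu_1\equiv1$. The loadings $(1,1)^\top$ with noise $\diag(4,4)$ give the same covariance as $(2,1/2)^\top$ with noise $\diag(1,19/4)$.

\section{Discussion}
Triangularity exposes one factor at a time, and stage variation separates that factor from the single noise entry in its column. Known results already allow some shortening of the original proof: one can skip the eigenproblem by applying the Anderson--Rubin theorem and then uniqueness of the triangular factorization at each stage. One could also try to replace the Anderson--Rubin theorem by a projection as in~\cite{Ni}. Both routes need a separate argument for $\bm D$, followed by a triangular induction and the centering step. Our proof consists of those last two parts alone.

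\textbf{Limitations.} Like the original theorem, Theorem~\ref{thm:main} assumes that $K$ is given and that the covariance is known exactly at labeled stages. It does not address recovery of those covariances from a mixture over latent stages, which~\cite{Ding2026} treats under a separate hypothesis. Our argument depends on triangularity, whereas the eigenvalue method also identifies the directions of unconstrained loadings. We make no claim about the sampling behavior of the recovery formulas.

\begin{thebibliography}{99}\small

\bibitem{Ding2026}
Shengxian Ding, Yifei Zhang, Xinyuan Tian, Yuanshuang Guo, and Yize Zhao.
\textsc{Elpac}: Endpoint-anchored latent progression with stage-varying multimodal coordination.
arXiv:2611.08541, 2026.

\bibitem{AR1956}
Theodore W. Anderson and Herman Rubin.
Statistical inference in factor analysis.
In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume~5, pages 111--150, 1956.

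\bibitem{GZ1996}
John Geweke and Guofu Zhou.
Measuring the pricing error of the arbitrage pricing theory.
\emph{Review of Financial Studies}, 9(2):557--587, 1996.

\bibitem{FHL2023}
Sylvia Fr\"uhwirth-Schnatter, Darjus Hosszejni, and Hedibert Freitas Lopes.
When it counts: Econometric identification of the basic factor model based on GLT structures.
arXiv:2301.06354, 2023.

\bibitem{Sturma2025}
Nils Sturma, Miriam Kranzlm\"uller, Irem Portakal, and Mathias Drton.
Matching criterion for identifiability in sparse factor analysis.
arXiv:2502.02986, 2025.

\bibitem{SF2001}
Enrique Sentana and Gabriele Fiorentini.
Identification, estimation and testing of conditionally heteroskedastic factor models.
\emph{Journal of Econometrics}, 102:143--164, 2001.

\bibitem{CEY2022}
Joshua C.~C. Chan, Eric Eisenstat, and Xuewen Yu.
Large Bayesian VARs with factor stochastic volatility: Identification, order invariance and structural analysis.
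arXiv:2207.03988, 2022.

\bibitem{Mil2026}
George Milunovich.
Identification through heteroskedasticity in one lemma: Partial identification, an eigenvalue construction, and a caution on rank tests.
arXiv:2610.41361, 2026.

\bibitem{GY2002}
Sharon Gannot and Arie Yeredor.
Noise cancellation with static mixtures of a nonstationary signal and stationary noise.
\emph{EURASIP Journal on Advances in Signal Processing}, volume 2002, article 461084.

\bibitem{RS2004}
Roberto Rigobon and Brian Sack.
The impact of monetary policy on asset prices.
\emph{Journal of Monetary Economics}, 51(8):1553--1575, 2004.

\bibitem{Ni}
Yang Ni.
Latent covariate-dependent graphical models.
arXiv:2612.45952.

\bibitem{GVL2013}
Gene H. Golub and Charles F. Van Loan.
\emph{Matrix Computations}.
Johns Hopkins University Press, fourth edition, 2013.

\end{thebibliography}

\appendix
\section{Identifiability details}\label{app:ident}
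This appendix completes the boundary case of Section~\ref{sec:deduction}. When the whole covariance path is known, no form of row deletion is needed.

\begin{proposition}[Full-path identifiability]
If $\bm\psi$ is continuous and $\T\supseteq(0,1)$, then Theorem~\ref{thm:main} holds without \textup{(L)}.
\end{proposition}

\begin{proof}
Condition (L) was used only to show that $\nu_k/\tilde\nu_k$ is constant on $\T$. Put $f=\log\nu_k$, $g=\log\tilde\nu_k$, and $\delta=\tilde d_k-d_k$. Row $k$ of \eqref{eq:column} reads
\[
a_{kk}^2e^{f(s)}-\delta=\tilde a_{kk}^2e^{g(s)},\qquad s\in\T,
\]
so it suffices to prove $\delta=0$. Since $f$ is a continuous non-constant spline, there is an open interval on which $f$ and $g$ agree with polynomials $F$ and $G$, with $F$ non-constant. By the identity theorem, $a_{kk}^2e^{F}-\delta=\tilde a_{kk}^2e^{G}$ on all of $\mathbb C$. A non-constant polynomial takes every complex value, so if $\delta\ne0$ the left side vanishes somewhere. The right side never vanishes. Hence $\delta=0$.
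\end{proof}

\end{document}
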